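\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eR}{\overline{\mathbb{R}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\DeclareMathOperator*{\Argmin}{Argmin}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ub}{\bar L}
\newcommand{\lb}{\underline{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^\star}

\title{\textbf{A Short Proof of Global Convergence for\\ Model Function Based Bregman Proximal Minimization}}
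\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for nonconvex nonsmooth optimization repeatedly minimize a model of the objective plus a Bregman distance. Mukkamala, Fadili and Ochs showed that the iterates of this scheme, called Model BPG, have finite length and converge to a critical point. Their proof requires a Lyapunov function of two variables, subdifferential calculus for the model, and an abstract convergence theorem. We give a direct proof that requires none of these. The model enters through a single inequality between function values, and the Kurdyka--{\L}ojasiewicz inequality is applied to the objective itself, at a proximal point of the current iterate. We obtain every conclusion of their global convergence theorem from fewer hypotheses. In particular, the model need not be regular or continuous, and the step sizes need not converge.
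\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
(\mathcal P)\qquad \inf_{x\in\R^N} f(x)
\]
for a proper lower semicontinuous (lsc) function $f$ that may be neither smooth nor convex. A basic method for $(\mathcal P)$ is the proximal point algorithm, in which $x_{k+1}$ minimizes $f+\frac1{2\tau}\norm{\cdot-x_k}^2$. Each step lowers $f$ by a multiple of $\norm{x_{k+1}-x_k}^2$ and produces a subgradient of $f$ at $x_{k+1}$ of size $O(\norm{x_{k+1}-x_k})$. The second fact is known as the relative error condition. Together with the Kurdyka--{\L}ojasiewicz (KL) inequality, these facts are the usual route to convergence of the whole sequence \cite{AB09,ABS13}.

Model BPG \cite{MFO} replaces $f$ in the subproblem by a model $f(\cdot\,;x_k)$, and the squared norm by a Bregman distance. It includes the proximal gradient, Bregman proximal gradient and prox-linear methods. In this generality the relative error condition fails for $f$ (Example~\ref{ex:running}). Mukkamala, Fadili and Ochs therefore work with a Lyapunov function built from the model. To bound its subgradients, they have to differentiate the model with respect to its center.

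We show that this can be avoided. Near a limit point, a step of Model BPG satisfies
\begin{equation}\label{eq:intro}
f(x_{k+1})\le f(z)+b^2\norm{z-x_k}^2\qquad\text{for all nearby } z,
\end{equation}
with a constant $b>0$. Choose $z$ to be a proximal point of $f$ at $x_k$, with the doubled weight $2b^2$. Then $f$ has a small subgradient at $z$, and \eqref{eq:intro} prevents $f(z)$ from being much lower than $f(x_k)$. Consequently, either the step removes a quarter of the remaining gap in function value, or the KL inequality applies at $z$. In both cases the step length is bounded by a term of one telescoping series.

\subsection{Contributions}

\begin{itemize}
\item We give a short proof of the global convergence theorem for Model BPG \cite[Theorems~25 and~28]{MFO}.\footnote{Numbered references to \cite{MFO} follow the arXiv version of December 2020.} The argument consists of Lemma~\ref{lem:compare}, Proposition~\ref{prop:sub} and Theorem~\ref{thm:main}. The original statement is then read off in Theorem~\ref{thm:mfo}. Fermat's rule is the only rule of nonsmooth calculus involved. The only theorem we import is that definable functions have the KL property, which \cite{MFO} imports as well.
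\item The proof needs fewer hypotheses. We assume nothing about the regularity of the model or its dependence on the center, and we do not ask the step sizes to converge. It suffices that one limit point lies in the interior of the domain of the Bregman kernel and that $f$ has the KL property there.
\item The same estimate gives convergence rates in terms of the KL exponent of $f$ (Corollary~\ref{cor:rates}).
\end{itemize}

\subsection{Related work}

We group the earlier work by topic and indicate which ideas we borrow.

\paragraph{Bregman distances.}
Bounding a linearization error by a Bregman distance is the basis of \cite{BBT17} for convex problems and of \cite{BSTV18} for nonconvex ones. Convex models with Bregman distances are studied in \cite{OFB19}, where subsequential convergence is proved. Our setting and algorithm are those of \cite{MFO}. As in that paper, we do not treat convergence to the boundary of the domain of the kernel.

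\paragraph{Model functions.}
Drusvyatskiy, Ioffe and Lewis \cite{DIL21} used Ekeland's principle to show that a short step, or a small model decrease, certifies a nearly stationary point close to the iterate. Davis and Drusvyatskiy \cite{DD19} analyze model based methods for weakly convex functions by comparison with an exact proximal point. Nabou and Necoara \cite[Lemma~2]{NN} make such a comparison for nonconvex composite problems, with an enlarged proximal weight, and derive rates for the function values from the KL property of the objective. Step~2 in our proof of Theorem~\ref{thm:main} is a form of this known device.

\paragraph{Kurdyka--{\L}ojasiewicz inequality.}
The telescoping and trapping argument in our Step~4 goes back to {\L}ojasiewicz; see \cite{AMA05,AB09,ABS13} for discrete versions. When the relative error condition fails, the KL inequality is usually applied to a substitute for $f$. Examples are the value function of the subproblem \cite{BP16,P16,LT23}, the Lyapunov function of \cite{MFO}, and a surrogate evaluated at auxiliary points \cite{BOPR23}.

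The closest work is that of Xu, Li and Pong \cite{XLP26}. They prove convergence of the iterates of a Euclidean model based scheme from the KL property of the objective, for convex models and weakly convex $f$ \cite[Theorem~3.2]{XLP26}. They too pass to a nearby point, with an error controlled by the decrease in value. Their tools include approximate subdifferentials, a Br{\o}ndsted--Rockafellar relation, the uniformized KL property, and the KL property of a lifted function $f(x)+|t|^p$. Their framework also allows errors and diminishing step sizes, which we do not consider. It does not contain the theorem of \cite{MFO}: the function $x^2-|x|^{3/2}$, taken as its own model, is admissible in \cite{MFO} but is not weakly convex. Our argument uses neither weak convexity nor those tools; the two cases in Step~3 take their place. We know of no earlier proof, other than the original, that covers the theorem of \cite{MFO} in full.

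\subsection{Preliminaries and notations}

We write $\eR=\R\cup\{+\infty\}$ and use the Euclidean norm. Let $g:\R^n\to\eR$ be finite at $z$. A vector $v$ is a Fr\'echet subgradient of $g$ at $z$ if $g(x)\ge g(z)+\langle v,x-z\rangle+o(\norm{x-z})$. Every such vector belongs to the limiting subdifferential $\partial g(z)$ \cite[Definition~8.3]{RW98}, and $z$ is \emph{critical} if $0\in\partial g(z)$. Fermat's rule follows at once from the definition: for $q$ differentiable at $z$,
\begin{equation}\label{eq:fermat}
z\text{ is a local minimizer of } g+q\quad\Longrightarrow\quad -\nabla q(z)\in\partial g(z).
\end{equation}

\begin{definition}[KL property]\label{def:kl}
The function $g$ has the \emph{KL property} at $\xs\in\dom\partial g$ if there are $\eta>0$, a neighborhood $U$ of $\xs$, and a continuous concave function $\phi:[0,\eta)\to[0,\infty)$, with $\phi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
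\[
\phi'\big(g(z)-g(\xs)\big)\,\dist\big(0,\partial g(z)\big)\ge1
\quad\text{whenever } z\in U \text{ and } 0<g(z)-g(\xs)<\eta .
\]
\end{definition}

A function is \emph{definable} if its graph belongs to an o-minimal structure on the real field \cite[Definitions~6 and~7]{BDLS07}. Composition with a linear map and restriction to a ball preserve definability.

\begin{theorem}[{\cite[Theorem~14]{BDLS07}; see \cite{ABRS10} for this form}]\label{thm:definable}
A proper lsc definable function $g:\R^n\to\eR$ has the KL property at every point of $\dom\partial g$.
\end{theorem}

\section{Problem setting and Model BPG algorithm}

Let $h:\R^N\to\eR$ be a proper lsc convex function, the \emph{kernel}, that is differentiable on $\Omega:=\operatorname{int}\dom h$. Its Bregman distance is
\[
D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad x\in\R^N,\ y\in\Omega .
\]
The function $D_h(\cdot,y)$ is convex and nonnegative, and it vanishes at $y$ together with its gradient. The following assumption is in force throughout.

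\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] The function $f:\R^N\to\eR$ is proper and lsc.
\item[(ii)] The kernel $h$ is $C^2$ on $\Omega$. For each compact convex $B\subset\Omega$ there is $\sigma_B>0$ such that $D_h(x,y)\ge\frac{\sigma_B}2\norm{x-y}^2$ for all $x,y\in B$.
\item[(iii)] (Model approximation property.) There are constants $\ub>0$ and $\lb\in\R$, and for each $y\in\dom f\cap\Omega$ a \emph{model} $f(\cdot\,;y):\R^N\to\eR$ with domain $\dom f$, such that
\begin{equation}\label{eq:map}
-\lb D_h(x,y)\le f(x)-f(x;y)\le \ub D_h(x,y)\qquad\text{for all } x\in\dom f\cap\dom h .
\end{equation}
\end{itemize}
\end{assumption}

Setting $x=y$ in \eqref{eq:map} gives $f(y;y)=f(y)$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{algorithm}[Model BPG \cite{MFO}]
Fix $x_0\in\dom f\cap\Omega$ and $0<\underline\tau\le\bar\tau<1/\ub$. For $k\ge0$, take $\tau_k\in[\underline\tau,\bar\tau]$ and
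\begin{equation}\label{eq:update}
x_{k+1}\in\Argmin_{x\in\R^N}\Big\{f(x;x_k)+\frac1{\tau_k}D_h(x,x_k)\Big\}.
\end{equation}
\end{algorithm}
\end{minipage}}

\paragraph{Discussion on Assumption~\ref{ass}.}
Items (i)--(iii) are contained in Assumptions~1, 2 and~5 of \cite{MFO}. The update \eqref{eq:update} is defined only for $x_k\in\dom f\cap\Omega$, so every sequence generated by Model BPG lies in this set. Our results apply to any such sequence. For completeness, Appendix~\ref{app} recalls why one exists under the hypotheses of \cite{MFO}.

\begin{example}[Running example; cf.\ \cite{DIL21,NN}]\label{ex:running}
On $\R$, let $f(x)=|x^2-1|$, $f(x;y)=|y^2-1+2y(x-y)|$ and $h(x)=x^2/2$. Then \eqref{eq:map} holds with $\ub=\lb=2$. For $\tau_k=1/4$ and $x_0>1$, the update is $x_{k+1}=(x_k+1/x_k)/2$. The iterates decrease to the minimizer $1$ without reaching it, while $f'(x_k)>2$ for all $k$. Thus the step lengths do not control the subgradients of $f$ at the iterates.
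\end{example}

\section{Global convergence analysis of Model BPG}

Let $(x_k)$ be generated by Model BPG, and define the positive constants
\[
\eps:=1/\bar\tau-\ub,\qquad \Lambda:=1/\underline\tau+|\lb| .
\]
We first extract one inequality from the update. After that, the proof of convergence does not refer to the model again.

\subsection{Sufficient descent property}

\begin{lemma}[Comparison inequality]\label{lem:compare}
For all $k\ge0$ and $z\in\Omega$,
\begin{equation}\label{eq:compare}
f(x_{k+1})+\eps D_h(x_{k+1},x_k)\le f(z)+\Lambda D_h(z,x_k).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $z\in\dom f$. The upper bound in \eqref{eq:map}, the update \eqref{eq:update} and the lower bound in \eqref{eq:map} give, in this order,
\begin{align*}
f(x_{k+1})+\eps D_h(x_{k+1},x_k)
&\le f(x_{k+1};x_k)+\tau_k^{-1}D_h(x_{k+1},x_k)\\
&\le f(z;x_k)+\tau_k^{-1}D_h(z,x_k)\le f(z)+\Lambda D_h(z,x_k).\qedhere
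\end{align*}
\end{proof}

\subsection{Subsequential convergence}

\begin{proposition}\label{prop:sub}
Let $\xs\in\Omega$ be a limit point of $(x_k)$. Then $f(x_k)$ is nonincreasing and converges to $f(\xs)\in\R$. Moreover, $\xs$ minimizes $f+\Lambda D_h(\cdot,\xs)$ over $\Omega$ and is a critical point of $f$.
\end{proposition}

\begin{proof}
Monotonicity follows from \eqref{eq:compare} with $z=x_k$. Along a subsequence converging to $\xs$, lower semicontinuity and \eqref{eq:compare} yield
\[
f(\xs)\le\lim_{k\to\infty} f(x_k)\le f(z)+\Lambda D_h(z,\xs)\qquad\text{for all }z\in\Omega .
\]
Hence $f(\xs)$ is finite and $\xs$ is a minimizer as stated. Taking $z=\xs$ identifies the limit, and \eqref{eq:fermat} gives $0\in\partial f(\xs)$.
\end{proof}

\subsection{Global convergence to a stationary point of the objective}

\begin{theorem}[Global convergence]\label{thm:main}
Suppose that $(x_k)$ has a limit point $\xs\in\Omega$ at which $f$ has the KL property. Then $\sum_k\norm{x_{k+1}-x_k}<\infty$, and $(x_k)$ converges to $\xs$, which is a critical point of $f$.
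\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sub}, $\xs$ is critical and $r_k:=f(x_k)-f(\xs)$ decreases to $0$. Put $\delta_k:=\sqrt{r_k-r_{k+1}}$. Take $\eta,U,\phi$ from Definition~\ref{def:kl}, and a closed ball $B\subset U\cap\Omega$ with center $\xs$ and radius $2\rho>0$. By Assumption~\ref{ass}(ii) and the boundedness of $\nabla^2h$ on $B$, there are $0<a\le b$ such that
\begin{equation}\label{eq:ab}
a^2\norm{x-y}^2\le\eps D_h(x,y),\qquad \Lambda D_h(x,y)\le b^2\norm{x-y}^2\qquad\text{for all }x,y\in B.
\end{equation}
On $[0,\eta)$, define the concave function
\[
\psi(r):=4\sqrt r+8b\,\phi(r/2),\qquad\text{so that}\qquad \psi'(r)=\frac2{\sqrt r}+4b\,\phi'(r/2)\quad\text{for } r>0 .
\]
In Steps 1--3 we fix an index $k$ with
\begin{equation}\label{eq:near}
\norm{x_k-\xs}\le\rho\qquad\text{and}\qquad r_k<\min\{\eta,a^2\rho^2\},
\end{equation}
so that $\delta_k<a\rho$, and we prove that
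\begin{equation}\label{eq:key}
a\norm{x_{k+1}-x_k}\le\delta_k\le\psi(r_k)-\psi(r_{k+1}).
\end{equation}

\emph{Step 1: the first inequality.} Let $u\in B$ lie on the segment $[x_k,x_{k+1}]$. By \eqref{eq:ab}, the convexity of $D_h(\cdot,x_k)$, and \eqref{eq:compare} with $z=x_k$,
\[
a^2\norm{u-x_k}^2\le\eps D_h(u,x_k)\le\eps D_h(x_{k+1},x_k)\le\delta_k^2<a^2\rho^2 .
\]
All points at distance $\rho$ from $x_k$ lie in $B$, so the segment contains none of them. Hence $x_{k+1}\in B$, and we may take $u=x_{k+1}$.

\emph{Step 2: a proximal point.} Let $z$ minimize the lsc function $f+2b^2\norm{\cdot-x_k}^2$ over the compact set $B$. Put $s:=f(z)-f(\xs)$ and $t:=b\norm{z-x_k}$. Then
\begin{equation}\label{eq:pair}
s+2t^2\le r_k\qquad\text{and}\qquad r_{k+1}\le s+t^2 .
\end{equation}
The first inequality compares $z$ with $x_k\in B$, and the second follows from \eqref{eq:compare} and \eqref{eq:ab}. Adding them gives $t\le\delta_k$, and therefore
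\begin{equation}\label{eq:value}
r_k-2\delta_k^2\le s\le r_k .
\end{equation}
Since $\norm{z-x_k}\le\delta_k/b<\rho$, the point $z$ is interior to $B$. By \eqref{eq:fermat}, $4b^2(x_k-z)\in\partial f(z)$, so $\dist(0,\partial f(z))\le4b\delta_k$.

\emph{Step 3: the second inequality.} If $r_k=0$, both of its sides vanish. If $r_k>0$, we claim that
\begin{equation}\label{eq:discreteKL}
\psi'(r_k)\,\delta_k\ge1 .
\end{equation}
When $\delta_k^2\ge r_k/4$, the first term of $\psi'$ suffices. When $\delta_k^2<r_k/4$, \eqref{eq:value} gives $r_k/2<s<\eta$. The KL inequality then applies at $z$ and, as $\phi'$ is nonincreasing,
\[
1\le\phi'(s)\dist(0,\partial f(z))\le4b\,\phi'(r_k/2)\,\delta_k ,
\]
so the second term of $\psi'$ suffices. Now \eqref{eq:discreteKL} and the concavity of $\psi$ give
\[
\delta_k\le\psi'(r_k)\,\delta_k^2=\psi'(r_k)(r_k-r_{k+1})\le\psi(r_k)-\psi(r_{k+1}).
\]

\emph{Step 4: summation.} Since $\xs$ is a limit point and $r_k\to0$, some index $m$ satisfies \eqref{eq:near} and $\norm{x_m-\xs}+\psi(r_m)/a\le\rho$. By \eqref{eq:key}, the quantity $\norm{x_k-\xs}+\psi(r_k)/a$ does not increase from $k$ to $k+1$ when $k$ satisfies \eqref{eq:near}. By induction it stays at most $\rho$, and \eqref{eq:near} holds for all $k\ge m$. Summing \eqref{eq:key} gives
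\begin{equation}\label{eq:tail}
\sum_{j\ge k}\norm{x_{j+1}-x_j}\le\psi(r_k)/a\qquad\text{for all }k\ge m .
\end{equation}
Thus $(x_k)$ has finite length and converges, necessarily to $\xs$.
\end{proof}

\subsection{Global convergence to a stationary point of the Lyapunov function}

Part of the statement in \cite{MFO} refers to the Lyapunov function
\[
F(x,y):=f(x;y)+\ub D_h(x,y)\quad\text{if } y\in\dom f\cap\Omega,\qquad F(x,y):=+\infty\quad\text{otherwise}.
\]
By \eqref{eq:map},
\begin{equation}\label{eq:F}
F(x,y)\ge f(x)\ \text{ for all }x,y,\qquad F(y,y)=f(y)\ \text{ for }y\in\Omega .
\end{equation}
These two relations are enough to recover the full statement.

\begin{theorem}[{\cite[Theorems~25 and~28]{MFO}, with fewer hypotheses}]\label{thm:mfo}
In addition to Assumption~\ref{ass}, suppose that $f$ is coercive, that $(x,y)\mapsto f(x;y)$ is definable, and that all limit points of $(x_k)$ lie in $\Omega$. Then:
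\begin{itemize}
\item[(i)] $\sum_k\norm{x_{k+1}-x_k}<\infty$, and $(x_k)$ converges to a critical point $\xs$ of $f$;
\item[(ii)] the convergence is $F$-attentive, that is, $F(x_{k+1},x_k)\to F(\xs,\xs)$;
\item[(iii)] $(\xs,\xs)$ is a critical point of $F$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:compare} gives $f(x_k)\le f(x_0)$. By coercivity there is a limit point $\xs\in\Omega$, and $\xs\in\dom\partial f$ by Proposition~\ref{prop:sub}. Let $B\subset\Omega$ be a closed ball centered at $\xs$. Since $f(x)=f(x;x)$ on $B\cap\dom f$, the proper lsc function that equals $f$ on $B$ and $+\infty$ elsewhere is definable. By Theorem~\ref{thm:definable} it has the KL property at $\xs$. The property is local, so $f$ has it too, and Theorem~\ref{thm:main} applies.

(ii) Comparing $x_{k+1}$ with $x_k$ in \eqref{eq:update} and using $\ub<1/\tau_k$ gives $F(x_{k+1},x_k)\le f(x_k)$. By \eqref{eq:F}, $F(x_{k+1},x_k)\ge f(x_{k+1})$. Both bounds converge to $f(\xs)=F(\xs,\xs)$.

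(iii) By \eqref{eq:F} and Proposition~\ref{prop:sub}, $(\xs,\xs)$ minimizes $F(x,y)+\Lambda D_h(x,\xs)$ over $\Omega\times\Omega$. Apply \eqref{eq:fermat}.
\end{proof}

\paragraph{Discussion.}
The proof did not use the following hypotheses of \cite{MFO}: the qualification, regularity and continuity conditions (their Assumption~2(ii)--(iv)); the bound on subgradients with respect to the model center and the further conditions on $h$ (their Assumption~3); the definability of the linearization of $h$ (part of their Assumption~4); and the convergence of $(\tau_k)$.

It also bypasses their relative error estimate for $F$ (Lemma~15), their study of the set of limit points (Propositions~16--18), the abstract convergence theorem \cite[Theorem~10]{Ochs19} that they invoke, and the passage from $F$ back to $f$ through the continuity of the update mapping (Lemmas~26, 27 and~38).

Bypassing Lemma~15 has a further benefit. Its proof uses the identity $\partial f(x;y)=\partial_xf(x;y)\times\partial_yf(x;y)$, which can fail for regular models. In Example~\ref{ex:running}, at $(x,y)=(x_{k+1},x_k)$, the left side is the segment $[-1,1]\cdot(2y,\,2x-2y)$, whereas the right side is a nondegenerate rectangle. Theorem~\ref{thm:mfo} shows that the convergence result does not depend on this identity.

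\subsection{Convergence rates}

The rates familiar from \cite{AB09} follow from the estimates already obtained.

\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, suppose that $\phi(r)=cr^{1-\theta}$ with $c>0$ and $\theta\in[0,1)$.
\begin{itemize}
\item If $\theta\le\frac12$, then $\norm{x_k-\xs}=O(q^k)$ for some $q\in(0,1)$.
\item If $\theta>\frac12$, then $\norm{x_k-\xs}=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.
\end{itemize}
\end{corollary}

\begin{proof}
If some $r_k$ vanishes, the sequence is eventually constant by \eqref{eq:tail}. Otherwise let $\nu:=\max\{\theta,\frac12\}$. There is $C>1$ with $\psi(r)\le Cr^{1-\nu}$ and $\psi'(r)\le Cr^{-\nu}$ for all small $r>0$. For large $k$, \eqref{eq:tail} and \eqref{eq:discreteKL} therefore give
\[
\norm{x_k-\xs}\le (C/a)\,r_k^{1-\nu},\qquad r_k-r_{k+1}\ge C^{-2}r_k^{2\nu}.
\]
If $\nu=\frac12$, then $r_{k+1}\le(1-C^{-2})r_k$. If $\nu>\frac12$, put $p:=2\theta-1$. The convexity of $r\mapsto r^{-p}$ yields
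\[
r_{k+1}^{-p}-r_k^{-p}\ge p\,r_k^{-p-1}(r_k-r_{k+1})\ge pC^{-2},
\]
so $r_k=O(k^{-1/p})$. Inserting these bounds in the estimate for $\norm{x_k-\xs}$ proves both claims.
\end{proof}

\begin{remark}
The separate rate theorem \cite[Theorem~29]{MFO} is stated for a KL exponent of $F$, which is lsc on $\Omega\times\Omega$ under the hypotheses made there. Our proof also works from the KL property of $F$ at $(\xs,\xs)$. Choose $B\subset\Omega$ so that $B\times B$ lies in the KL neighborhood. In Step~2, let $w$ minimize $F+2b^2\norm{\cdot-(x_k,x_k)}^2$ over $B\times B$, and put $s:=F(w)-f(\xs)$ and $t:=b\norm{w-(x_k,x_k)}$. Then \eqref{eq:pair} still holds by \eqref{eq:F}, and the rest is unchanged with $(F,w)$ in place of $(f,z)$. This recovers the rates of that theorem for all $\theta\in(0,1)$. We do not reprove its assertion of finite termination for $\theta=0$. The corresponding assertion for the exponent of $f$ is false, as Example~\ref{ex:running} shows.
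\end{remark}

\section{Examples}

Let $h$ satisfy Assumption~\ref{ass}(ii), and let $f_0:\R^N\to\eR$ be proper and lsc.

\paragraph{Additive composite problems.}
Let $f=f_0+f_1$, where $f_1:\R^N\to\R$ is differentiable and
\[
|f_1(x)-f_1(y)-\langle\nabla f_1(y),x-y\rangle|\le LD_h(x,y)
\]
for some $L>0$ and all $x\in\dom f_0\cap\dom h$, $y\in\dom f_0\cap\Omega$. Linearizing $f_1$ gives a model that satisfies \eqref{eq:map} with $\ub=\lb=L$. Model BPG is then the Bregman proximal gradient method of \cite{BSTV18}.

\paragraph{Composite problems.}
Let $f=f_0+g\circ G$, where $g:\R^M\to\R$ is $Q$-Lipschitz with $Q>0$, and $G:\R^N\to\R^M$ is differentiable with
\[
\norm{G(x)-G(y)-\nabla G(y)(x-y)}\le LD_h(x,y)
\]
for the same pairs $x,y$. The prox-linear model $f_0(x)+g\big(G(y)+\nabla G(y)(x-y)\big)$ satisfies \eqref{eq:map} with $\ub=\lb=LQ$.

\medskip
In both cases, if $f$ is definable, Theorems~\ref{thm:definable} and~\ref{thm:main} show that every generated sequence with a limit point in $\Omega$ has finite length and converges to a critical point. In contrast to \cite[Section~4]{MFO}, the functions $f_0$ and $g$ need not be regular, and $f_1$ and $G$ need not be $C^2$. For instance, the truncated loss $g(u)=\sum_i\min\{|u_i|,1\}$ is allowed.

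\section{Conclusion}

The global convergence of Model BPG follows from the comparison inequality \eqref{eq:compare} and the KL property of the objective. A proximal point supplies the small subgradient that the iterates lack, and adding a square root to the desingularizing function accounts for the steps on which that point is too low. Since nothing else about the update is used, Theorem~\ref{thm:main} holds for every sequence in $\dom f\cap\Omega$ that satisfies \eqref{eq:compare}. In particular, the model may change from one iteration to the next, provided the constants in \eqref{eq:map} stay fixed.

\appendix
\section{Well-posedness of the update}\label{app}

The following standard argument (cf.\ \cite[Lemma~8]{MFO}) is not used in the convergence proof. Let $y\in\dom f\cap\Omega$ and $0<\tau<1/\ub$. Assume, as in \cite{MFO}, that $f$ is coercive, that $h$ is essentially smooth, that $g_1:=f(\cdot\,;y)$ is lsc, and that
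\[
\partial^\infty g_1(x)\cap\big(-N_{\dom h}(x)\big)=\{0\}\qquad\text{for all }x\in\dom f\cap\dom h .
\]
Here $\partial^\infty$ is the horizon subdifferential and $N_{\dom h}$ is the normal cone. Put $g_2:=\tau^{-1}D_h(\cdot,y)$.

The function $g_1+g_2$ is proper and lsc, and $g_1+g_2\ge f$ by \eqref{eq:map}. It therefore has a minimizer, and every minimizer $x$ lies in $\dom f\cap\dom h$. Since $g_2$ is proper, lsc and convex, $\partial^\infty g_2(x)=N_{\dom h}(x)$ \cite[Proposition~8.12]{RW98}. The sum rule \cite[Corollary~10.9]{RW98} states that $\partial(g_1+g_2)(x)\subset\partial g_1(x)+\partial g_2(x)$ whenever $\partial^\infty g_1(x)\cap(-\partial^\infty g_2(x))=\{0\}$. As $0\in\partial(g_1+g_2)(x)$, we obtain $\partial h(x)\ne\emptyset$. An essentially smooth function has no subgradients outside the interior of its domain \cite[Theorem~26.1]{R70}, so $x\in\Omega$. Hence the update \eqref{eq:update} always has a solution, and every solution lies in $\dom f\cap\Omega$.

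\end{document}
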